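# A Nested-Interval Proof that Bias and Prestige Converge in Trust Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Mishra and Bhattacharya computes a bias and a prestige for the nodes of a finite directed network with trust scores in $[-1,1]$. Their main theorem says that, for initial biases in $[-1,1]$, the error in bias after $t\ge1$ iterations is at most $1/2^t$, and that the limit is unique. In this paper, we give a simpler proof by running the algorithm on intervals instead of numbers. The intervals are nested and halve in length with every iteration. Their common point is the solution, and the error bound and uniqueness can be read off at once. The only outside fact needed is that nested closed intervals whose lengths tend to zero have exactly one common point. We also show that the bound is attained and that two ordinary runs of the algorithm compute the intervals.

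**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Trust networks, Bias, Prestige, Convergence, Interval arithmetic

## 1. INTRODUCTION

On sites such as Epinions and Slashdot, users declare trust or distrust in one another. A plain average of the scores a user receives can mislead, since some raters are habitually generous and others habitually harsh. Mishra and Bhattacharya [9] therefore attach two numbers to a node. Its *bias* measures how far its ratings depart from the prestige of the nodes it rates. Its *prestige*, also called *deserve*, is the average rating it receives after discounting for bias.

Each quantity is defined through the other, and both are computed by iteration. This raises three questions. Does the iteration converge? Does the limit depend on the starting values? How large is the error after $t$ iterations? The main theorem of [9] (Theorem 1 there, with its convergence statement and the uniqueness Theorem 2) answers all three.

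The earlier proofs that we know estimate the difference between two vectors of scores. Instead, we keep for each node an interval that contains all the values its bias could currently have. One iteration involves several operations that cannot lengthen an interval, followed by a division by 2. The intervals therefore close down on a point, just as in bisection.

This gives the full theorem, for all finite networks with weights in $[-1,1]$, with the original bound $1/2^t$ for $t\ge1$ and initial biases in $[-1,1]$. It also proves that the limit exists, without assuming this beforehand. The proof uses no fixed-point theorem, norm estimate, geometric series, Cauchy sequence or passage to the limit in the equations. Positive and negative edges are treated together.

Section 2 reviews earlier proofs and the origins of the method. Section 3 recalls the algorithm, and Section 4 contains the whole proof. Section 5 gives two supplements, and Section 6 concludes.

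## 2. RELATED WORK

The proof in [9] is an induction on the distance to the limit, with a case analysis on signs. A second computation, with a second case analysis, gives uniqueness. The induction assumes that the limit exists, while convergence is in turn deduced from the induction. Li, Yu, Huang and Cheng [7] remarked that this convergence proof is not rigorous. They analyzed a family of contractive algorithms that includes the algorithm of [9] on unsigned networks. Their argument has four parts: an induction on successive differences, a geometric series with the Cauchy criterion, a contradiction for uniqueness, and another induction for the rate. Mishra [8] treats a related bipartite model along similar lines. Saúde et al. [10] handle a class of reputation systems by multiplying Lipschitz constants to obtain a contraction.

The simplest earlier route that we know is this contraction argument, which adapts routinely to signed networks. One checks that an iteration is a $1/2$-Lipschitz self-map in the maximum norm, treats the first iteration separately to obtain the right constant, and invokes Banach's theorem. Our count of lengths expresses the same underlying fact as that Lipschitz estimate. The saving lies in what follows it: neither Banach's theorem nor the four-part argument above is needed, because every conclusion comes from membership in the intervals.

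The tools are classical. Evaluating a formula on intervals, and using inclusion to obtain nested enclosures of a fixed point, are standard in interval analysis; see Moore [6] and Alefeld and Herzberger [2]. Alefeld [1] discusses proving the existence of fixed points by interval tools alone. Kolodner [5] and Boyd and Wong [3] derived the contraction principle from nested sets. Iterating from above and below to certify an error is used for Markov decision processes by Haddad and Monmege [4]. Our contribution is the application to the algorithm of [9], where plain interval evaluation already gives the sharp bound. No theorem from these works is used in the proofs.

## 3. THE ALGORITHM FOR BIAS AND PRESTIGE

### 3.1 Definitions

Let $G$ be a finite directed graph in which each edge $i\to j$ has a weight $w_{ij}\in[-1,1]$. Put $s_{ij}=\operatorname{sign}(w_{ij})\in\{-1,0,1\}$. We write $\operatorname{avg}_{k\to j}$ for the average over the edges entering $j$, and $\operatorname{avg}_{i\to j}$ for the average over the edges leaving $i$. The node on the left side of each equation is held fixed.

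A bias $b(i)$ is assigned to every node with an outgoing edge, and a prestige $r(j)$ to every node with an incoming edge. The equations below refer only to these values, so no average is empty.

### 3.2 Computing bias and prestige

Starting from real numbers $b^0(i)$, the algorithm of [9] computes

$$r^{t+1}(j)=\operatorname*{avg}_{k\to j}\; w_{kj}\bigl(1-\max\{0,\;s_{kj}\,b^t(k)\}\bigr),\tag{1}$$

$$b^{t+1}(i)=\tfrac12\operatorname*{avg}_{i\to j}\;\bigl(w_{ij}-r^{t+1}(j)\bigr).\tag{2}$$

We call the resulting sequence a *run*. A *solution* is a pair $(b,r)$ of real vectors satisfying Eqs. (1) and (2) with the superscripts removed. A solution is thus the same thing as a constant run.

## 4. PROPERTIES OF THE ALGORITHM

**THEOREM 1.** *For every finite directed graph with weights in $[-1,1]$, there is exactly one solution $(b^\infty,r^\infty)$, and its entries lie in $[-1,1]$. If $M\ge1$ and all initial biases of a run lie in $[-M,M]$, then for all $t\ge1$ and all nodes at which the values are defined,*

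$$|b^\infty(i)-b^t(i)|\le\frac{M}{2^t},\qquad |r^\infty(j)-r^t(j)|\le\frac{M}{2^{t-1}}.\tag{3}$$

The theorem of [9] is the case $M=1$. Allowing larger $M$ covers arbitrary real starting values. The induction in [9] also begins at $t=1$, and this is necessary: Table 2 there has a bias that starts at $-1$ and converges to about $0.13$.

### 4.1 Error bounds

By an *interval* we mean a nonempty, closed, bounded one, possibly a single point. An operation applied to intervals returns the set of all its results as the operands range independently over those intervals. In particular, shrinking the operands can only shrink the result.

**OBSERVATION 1.** *Adding a constant, multiplying by a constant in $[-1,1]$, taking $\max\{0,\cdot\}$ and averaging each produce an interval no longer than the longest operand.*

PROOF. The first operation is a translation. The second multiplies the length by at most 1. The third returns $\{0\}$ or the nonnegative part of the interval. The fourth averages the left endpoints and the right endpoints, and so averages the lengths. □

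Now run the algorithm on intervals, starting from $B^0(i)=[-M,M]$:

$$R^{t+1}(j)=\operatorname*{avg}_{k\to j}\; w_{kj}\bigl(1-\max\{0,\;s_{kj}B^t(k)\}\bigr),\tag{4}$$

$$B^{t+1}(i)=\tfrac12\operatorname*{avg}_{i\to j}\;\bigl(w_{ij}-R^{t+1}(j)\bigr).\tag{5}$$

Membership and inclusion below are meant node by node. The intervals have three properties.

**(a) They enclose every run.** By definition, one iteration started from biases in $B^t$ gives prestiges in $R^{t+1}$ and biases in $B^{t+1}$. So every run that starts in $B^0$ has $b^t\in B^t$ and $r^t\in R^t$ for all $t\ge1$.

**(b) They halve.** Initially, $\max\{0,s_{kj}B^0(k)\}\subseteq[0,M]$ has length at most $M$. Every later operation is covered by Observation 1, and each iteration ends with the factor $\frac12$. So for $t\ge1$, each $R^t(j)$ has length at most $M/2^{t-1}$ and each $B^t(i)$ has length at most $M/2^t$.

**(c) They are nested.** Since $1-[0,M]\subseteq[-M,M]$, we have $R^1(j)\subseteq[-M,M]$. Hence $B^1(i)\subseteq\frac12[-1-M,\,1+M]\subseteq B^0(i)$. Smaller operands give smaller results, so $B^0\supseteq B^1\supseteq B^2\supseteq\cdots$.

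### 4.2 Proof of convergence

By (b) and (c), the intervals $B^t(i)$ have exactly one common point, which we call $b^\infty(i)$. Perform one iteration from $b^\infty$, and call the resulting prestiges $r^\infty$. By (a), the resulting biases lie in $B^{t+1}$ for every $t$, so they are again $b^\infty$. Thus $(b^\infty,r^\infty)$ is a solution.

By (a), this constant run lies in the same intervals as any other run starting in $B^0$. The lengths in (b) now give Eq. (3).

### 4.3 Proof of uniqueness

Given two solutions, choose $M$ so that both have their biases in $[-M,M]$. Both are constant runs, so by (a) their biases lie in every $B^t$ and equal $b^\infty$. By Eq. (1), their prestiges agree as well. In particular, the solution does not depend on $M$, and taking $M=1$ places its entries in $[-1,1]$. This proves Theorem 1. □

## 5. EXTENSIONS

The following remarks are not needed for the proof.

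### 5.1 Tightness of the bounds

Consider a single edge $1\to2$ of weight 1. The solution is $b^\infty(1)=0$ and $r^\infty(2)=1$. Starting from $b^0(1)=M$, Eqs. (1) and (2) give

$$b^t(1)=\frac{M}{2^t},\qquad r^t(2)=1-\frac{M}{2^{t-1}}\qquad(t\ge1).$$

Both bounds in Eq. (3) are therefore attained at every iteration.

### 5.2 Computing the intervals

Let $\ell^t$ and $u^t$ be the biases of the runs that start with all values equal to $-M$ and to $M$ respectively. Then

$$B^t(i)=[\ell^t(i),\,u^t(i)]\qquad\text{for all }t\ge0.$$

To see this, note that $w(1-\max\{0,\operatorname{sign}(w)x\})$ equals $\min\{w,\,w-|w|x\}$ when $w\ge0$, and $\max\{w,\,w-|w|x\}$ when $w<0$. In both cases it is non-increasing in $x$. So Eq. (1) takes the right endpoints of $B^t$ to the left endpoints of $R^{t+1}$, and Eq. (2) takes these to the right endpoints of $B^{t+1}$. The same holds with left and right exchanged, and the claim follows by induction.

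Two ordinary runs thus certify that $\ell^t(i)\le b^\infty(i)\le u^t(i)$ at every node. For $k$ iterations on a graph with $m$ edges, this takes $O(km)$ arithmetic operations.

## 6. CONCLUSIONS

For finite networks with trust scores in $[-1,1]$, the bias and prestige iteration can be analyzed by running it on intervals. The intervals enclose every run that starts in the initial ones, they halve, and they are nested. These three facts give existence, uniqueness and the sharp error bound of Mishra and Bhattacharya, with no appeal to a fixed-point theorem.
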